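\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{proposition}[Th]{Proposition}
\newtheorem{corollary}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Th]{Definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title[A sharp threshold for separating points and curves]
{A sharp smoothness threshold for separating pointlike and
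$C^\beta$-curvelike singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how smooth a curve has to be for $l_1$-minimization with
wavelets and bandlimited $\alpha$-shearlets, $\alpha\in[1,2)$, to separate
it from point singularities. Do and Goe{\ss}mann posed this problem for
$C^\beta$ curves and proved separation for a straight segment. Measuring the
error relative to the curve, in the $l_1$ norm of wavelet coefficients, we
show that their algorithm succeeds for all $C^\beta$ curves if and only if
$\beta>4/(2+\alpha)$. Above this threshold the worst-case error at scale $j$
is of order $2^{-\gamma j}$ with $\gamma=(1+\alpha/2)\beta-2$, up to a
factor $j^{\beta-1}$ when $\beta\le 1/\alpha+1/2$. For the matched choice
$\alpha=2/\beta$ the exact order is $2^{-(\beta-1)j}$. The lower bound holds
in every $L^p$, and the same minimization carried out on small patches comes
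arbitrarily close to the exponent $\gamma$ in every $L^p$, including $L^2$.
\end{abstract}

\maketitle

\section{Introduction}

Many images contain structures of different dimension which one would like
to study one at a time. Examples are clusters and filaments in a galaxy
survey, or spines and dendrites in a picture of a neuron. A successful
approach to this task of \emph{geometric separation} assigns to each
structure a frame in which it is sparse, and minimizes the sum of the $l_1$
norms of the two coefficient sequences \cite{SED}.

The first recovery guarantee for points and curves is due to Donoho and
Kutyniok \cite{DK}. They introduced cluster coherence and proved that, with
wavelets and curvelets, the relative $L^2$ error tends to zero at fine
scales. Their curves are smooth and are treated by bending them to line
segments. The result was transferred to shearlets \cite{K1,KL} and to a
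thresholding algorithm \cite{K2}. Guo and Labate treated three dimensions,
first for piecewise linear singularities \cite{GL1} and then for curved ones,
with a simpler proof of the planar theorem \cite{GL2}. Texture and missing
data were included in \cite{DLK,Do}.

Closest to the present paper is the work of Do and Goe{\ss}mann \cite{DG}.
Following Grohs \cite{Gr}, they constructed dual frames of bandlimited
$\alpha$-shearlets, whose elements have size $2^{-\alpha j}\times2^{-2j}$,
and they proposed $\alpha=2/\beta$ for curves of class $C^\beta$,
$1<\beta\le2$. Their main theorem \cite[Theorem 5.1]{DG} gives relative
$L^2$ errors $o(2^{-Nj})$ for every $N$ and every $\alpha\in[1,2)$. It is
stated and proved for a straight segment with a smooth weight. For general
curves they refer to the bending technique of \cite{DK}. However, a
$C^\beta$ curve with $\beta<2$ need not have a normal tubular neighborhood.
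To our knowledge, no separation theorem has been proved for such curves, and
no lower bound for the error is known for any class $C^\beta$.

In this paper we prove matching upper and lower bounds for all $\beta>1$.
They show that the segment is not typical. For finite $\beta$ the error
decays at a finite exponential rate, and for small $\beta$ it need not decay
at all, although $\alpha<2$.

\subsection{Our contributions}
Throughout the paper we put
\[
 \sigma_\alpha=1+\frac\alpha2,\qquad \gamma=\sigma_\alpha\beta-2,
 \qquad\text{so that}\qquad \gamma>0\iff\beta>\frac4{2+\alpha}.
\]
First, for the algorithm and the frames of \cite{DG}, we bound the error
relative to the curve by $C2^{-\gamma j}$ whenever $\gamma>0$, with an extra
factor $j^{\beta-1}$ if $\beta\le1/\alpha+1/2$ (Theorem \ref{upper}). The
error is measured in the $l_1$ norm of frame coefficients, as is done for
inpainting in \cite{GK}. The curves may cross each other and pass through
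the points, and nothing is assumed about curvature.

Second, we construct $C^\beta$ curves for which every minimizer has relative
error at least $c\min\{1,2^{-\gamma j}\}$ at infinitely many scales, in this
norm and in every $L^p$ (Theorem \ref{lower}). Thus $4/(2+\alpha)$ is the
exact threshold, and separation fails at the threshold itself. For classical
shearlets its value is $4/3$.

Third, we treat $L^2$. For points at least as strong as the curve, the
global minimization succeeds in $L^2$, within the subband, when
$\beta>4/(2+\alpha)+1/2$. We do not know whether the term $1/2$ can be
removed. It does disappear if the minimization is carried out on small
patches, and for that procedure we find the exact threshold for every $L^p$
and every strength of the points (Corollary \ref{cor}).

The exponent has a simple explanation. In units in which wavelets have size
one, shearlets have size $L\times1$ with $L=2^{(2-\alpha)j}$. A small
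oscillation of the curve with wavelength $m\le L$ costs about $\sqrt L/m$
times as much in shearlets as in wavelets. One therefore expects all details
of the curve finer than $\sqrt L$ to be assigned to the pointlike part, and
for a $C^\beta$ curve these details have height $2^{-\gamma j}$. A similar
selection by size is known for total variation regularization with an $L^1$
data term \cite{CE}. Our proof replaces bending by a multiscale smoothing of
the curve. The resulting clusters are controlled by counting the nearly
tangent lines through a point, in the spirit of Yomdin's quantitative Sard
theorem \cite{Y}.

\section{Formulation of the problem}

\subsection{Notation and basic definitions}
We use $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$, call $\supp\hat f$ the
\emph{spectrum} of $f$, and write $\ip{x}=(1+|x|^2)^{1/2}$. For a frame
$\Phi=\{\phi_\eta\}$, the analysis operator is
$\Phi^*f=(\ip{f,\phi_\eta})_\eta$. A \emph{dual} of $\Phi$ is a family
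$\Phi^d=\{\phi^d_\eta\}$ such that $f=\sum_\eta\ip{f,\phi_\eta}\phi_\eta^d$
for all $f$.

For $s>0$, $C^s$ denotes the H\"older--Zygmund space
$B^s_{\infty,\infty}(\RR)$. It is the usual H\"older space if $s$ is not an
integer. Otherwise it contains all functions with bounded derivatives of
orders $0,\dots,s$. Let $\vartheta\in C_c^\infty(-1,1)$ be real, with
integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor+1$,
and put $\vartheta_t=t^{-1}\vartheta(\cdot/t)$. For $g\in C^s$ and
$0<t\le1$ we have the standard estimates (see \cite{Tr})
\begin{equation}\label{holder}
\begin{gathered}
 \|g-\vartheta_t*g\|_\infty\lesssim t^s,\qquad
 \|(\vartheta_t*g)^{(q)}\|_\infty\lesssim t^{s-q}\quad(q>s),\\
 \|(\vartheta_t*g-\vartheta_{2t}*g)^{(q)}\|_\infty\lesssim t^{s-q}
 \quad(q\ge0).
\end{gathered}
\end{equation}

The scale $j$ is always assumed to be sufficiently large. Implicit constants
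may depend on the fixed parameters, on the components, and on orders of
differentiation or decay. They do not depend on $j$ or on any other running
index. Estimates containing $N$ hold for every sufficiently large $N$.

\subsection{Outline}
Section \ref{sec3} contains an abstract error estimate. Section \ref{sec4}
describes the components and the frames. The main results are stated and
proved in Section \ref{sec5}, and Section \ref{sec6} lists what remains
open.

\subsection{Recovery via $l_1$-minimization}
We observe the sum $f=\cP+\cC$ of a pointlike and a curvelike component, and
we study the procedure of \cite{DK,DG}.

\medskip
\noindent\textbf{Algorithm 1.} Given $f\in L^2(\RR^2)$ and two frames
$\Phi_1,\Phi_2$, return any pair
\begin{equation}\label{alg}
 (\cP^\star,\cC^\star)\in
 \operatorname*{arg\,min}_{f_1+f_2=f}\ \|\Phi_1^*f_1\|_1+\|\Phi_2^*f_2\|_1 .
\end{equation}
The objective is coercive and weakly lower semicontinuous, so minimizers
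exist as soon as it is finite somewhere. Our results hold for every choice
of minimizer.

\section{Theoretical guarantee for component separation}\label{sec3}

\begin{definition}[\cite{DK}]
The \emph{cluster coherence} of two families $\Phi_1=\{\phi_{1,i}\}$ and
$\Phi_2=\{\phi_{2,\eta}\}$ with respect to an index set $\Lambda$ is
\[
 \mu_c(\Lambda,\Phi_1;\Phi_2)=\sup_\eta\sum_{i\in\Lambda}
 |\ip{\phi_{1,i},\phi_{2,\eta}}|.
\]
\end{definition}

The following statement comes from the argument of
\cite[Proposition 2.1 and Lemma 2.1]{DK}, in the form for dual frames given
in \cite[Theorem 3.6]{DG}. We keep a perturbation $r$ separate and retain
both $l_1$ norms in the conclusion. In this form it also yields lower
bounds, because the error equals $r$ up to a term which is small in the
second frame.

\begin{Th}\label{abstract}
Let $\Phi_1,\Phi_2$ be frames with duals $\Phi_1^d,\Phi_2^d$. Let
$f=g_1+g_2+r$, where $\Phi_1^*g_1$, $\Phi_1^*r$ and $\Phi_2^*g_2$ belong to
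$l_1$. Assume that
$\mu_c(\Lambda_1,\Phi_1;\Phi_2^d)\le\frac14$ and
$\mu_c(\Lambda_2,\Phi_2;\Phi_1^d)\le\frac14$, and put
\[
 \delta=\|\one_{\Lambda_1^c}\Phi_1^*g_1\|_1
 +\|\one_{\Lambda_2^c}\Phi_2^*g_2\|_1+\|\Phi_1^*r\|_1 .
\]
Then every solution of \eqref{alg} has the form $(g_1+r+e,\,g_2-e)$ with
\begin{equation}\label{e1}
 \|\Phi_1^*e\|_1+\|\Phi_2^*e\|_1\le4\delta .
\end{equation}
Consequently, every bounded linear functional $T$ on $L^2$ satisfies
\begin{equation}\label{e2}
 |T(e)|\le4\delta\sup_\eta|T(\phi^d_{2,\eta})| .
\end{equation}
\end{Th}

\begin{proof}
The pair $(g_1+r,g_2)$ is admissible and has finite cost, so the left side
$S$ of \eqref{e1} is finite. Let $S_0$ be the part of $S$ coming from
$\Lambda_1$ and $\Lambda_2$. Expanding $e$ in the dual of the other frame
gives $\|\one_{\Lambda_1}\Phi_1^*e\|_1\le\frac14\|\Phi_2^*e\|_1$ and the
symmetric inequality. Hence $S_0\le S/4$. Now compare the cost of the
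minimizer with that of $(g_1+r,g_2)$, using $|x+y|-|x|\ge-|y|$ on the
clusters and $|x+y|-|x|\ge|y|-2|x|$ outside them. We get
\[
 0\ge-S_0+(S-S_0)-2\delta\ge S/2-2\delta .
\]
For \eqref{e2}, apply $T$ to
$e=\sum_\eta\ip{e,\phi_{2,\eta}}\phi_{2,\eta}^d$.
\end{proof}

\section{Component separation}\label{sec4}

\subsection{Mathematical model of components}
As in \cite{DG}, the pointlike component is a finite sum
\[
 \cP(x)=\sum_ic_i|x-x_i|^{-\lambda_i},\qquad c_i>0,\quad0<\lambda_i<2,
\]
with distinct points $x_i$. We put $\lambda=\max_i\lambda_i$.

\begin{definition}
Let $\beta>1$. A \emph{$C^\beta$ arc} is a measure which, in suitable
orthonormal coordinates, acts by
\begin{equation}\label{arc}
 g\longmapsto\int_\RR w(t)\,g(t,h(t))\,dt,
\end{equation}
where $h\in C^\beta$ is real and $w\in C^{\beta-1}$ is nonnegative and
compactly supported. A \emph{$C^\beta$-curvelike component} $\cC$ is a
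nonzero finite sum of $C^\beta$ arcs.
\end{definition}

If $\mathbf c$ is a closed $C^\beta$ curve with nonvanishing derivative,
then $\int\delta_{\mathbf c(t)}dt$ is of this form, by a partition of unity
and a change of parameter. The line distribution of \cite{DG} is the case of
one arc with $h=0$ and $w\in C^\infty$.

\subsection{Wavelet frames}
We use the frames of \cite[Section 4]{DG}. The window $W$ is smooth, even,
nonnegative and supported in $\{2^{-5}\le|\xi|_\infty\le2^{-2}\}$, and it
equals one on $\{2^{-4}\le|\xi|_\infty\le2^{-3}\}$. The squares of
$W_j=W(2^{-2j}\cdot)$, $j\ge0$, and of a compactly supported low-pass window
sum to one. The wavelets
\[
 \hat\psi_{j,k}(\xi)=2^{-2j}W_j(\xi)e^{-2\pi i2^{-2j}k\cdot\xi},
 \qquad j\ge0,\ k\in\ZZ^2,
\]
together with the low-pass elements, form a Parseval frame $\Psi$. The
function $\sum_k\ip{g,\psi_{j,k}}\psi_{j,k}$ has Fourier transform
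$W_j^2\hat g$.

Let $\hat F_j=W_j$, and put $f_j=F_j*f$, $\cP_j=F_j*\cP$ and
$\cC_j=F_j*\cC$. These are Schwartz functions, and $f$ equals
$\sum_jF_j*f_j$ up to its low-frequency part. We write $\Pi=\Pi_j$ for the
Fourier multiplier with symbol $W_{j-1}^2+W_j^2+W_{j+1}^2$.

\subsection{Bandlimited $\alpha$-shearlet dual frames}
Fix $\alpha\in[1,2)$. Let $v$ be smooth and supported in
$[-\frac32,\frac32]$, with $\sum_{l\in\ZZ}|v(\cdot-l)|^2=1$. Put
$T_{j,l}x=(2^{\alpha j}x_1,\,2^{2j}x_2+l2^{\alpha j}x_1)$. The
$L^2$-normalized shearlets of the vertical cone are
\[
 \hat\phi^{\rm v}_{j,l,k}(\xi)=2^{-(2+\alpha)j/2}\chi_{\rm v}(\xi)W_j(\xi)\,
 v\Big(2^{(2-\alpha)j}\frac{\xi_1}{\xi_2}-l\Big)
 e^{-2\pi i\xi\cdot T_{j,l}^{-1}k},
\]
where $j\ge0$, $|l|\le\lceil2\cdot2^{(2-\alpha)j}\rceil$ and $k\in\ZZ^2$.
The dual elements have a second cutoff $\chi^d_{\rm v}$ in place of
$\chi_{\rm v}$. Both cutoffs are real, smooth, supported in
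$\{|\xi_1|\le\frac32|\xi_2|\}$, and homogeneous of degree zero for large
$\xi$. The horizontal cone is analogous, and
$\chi_{\rm h}\chi_{\rm h}^d+\chi_{\rm v}\chi_{\rm v}^d=1$ for large $\xi$.
After adding low-pass elements with spectrum in a fixed compact set, one
obtains a frame $\Phi=\{\phi_\eta\}$ with dual $\Phi^d=\{\phi^d_\eta\}$
\cite[Lemma 4.3]{DG}. From now on Algorithm 1 is used with $\Phi_1=\Psi$ and
$\Phi_2=\Phi$.

\subsection{Localization at a fixed scale}\label{fixed}
Fix $j$ and set
\[
 R=2^{2j},\qquad L=2^{(2-\alpha)j},\qquad b=\sqrt L .
\]
Then $L^2\le R$ and $R/b=2^{\sigma_\alpha j}$. \emph{In this subsection and
in all subsequent proofs, we apply the unitary dilation
$g\mapsto R^{-1}g(\cdot/R)$ to all functions and frame elements, and keep
their names.} This changes neither frame coefficients nor quotients of $L^p$
norms.

The filter becomes $F$, where $\hat F=W$. The arc \eqref{arc} becomes the
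measure
\begin{equation}\label{mu}
 \mu(g)=\int a(s)g(\Gamma(s))\,ds,\qquad
 a(s)=w(s/R),\quad\Gamma(s)=(s,Rh(s/R)).
\end{equation}
Let $I$ be a compact interval of length $O(R)$ containing the
$R$-neighborhood of $\supp a$. We also have
\begin{equation}\label{Pj}
 \cP_j=\sum_ic_iR^{\lambda_i-1}G_i(\cdot-Rx_i),
\end{equation}
where the $G_i=F*|\cdot|^{-\lambda_i}$ are fixed nonzero Schwartz functions.

The symbol of $\Pi$ equals one on
$\cB=\{2^{-6}\le|\xi|_\infty\le2^{-1}\}$. We call a frame element of scale
$j'$ \emph{central} if $|j'-j|\le1$, and \emph{active} if $|j'-j|\le2$. A
function with spectrum in $\cB$ has only central coefficients, and central
elements are orthogonal to all inactive ones. A \emph{family} consists of
all active shearlets with the same scale, shear and cone.

\begin{lemma}\label{loc}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Each active wavelet $\psi$ has a center $x_\psi$ such that
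$|\psi(x)|\lesssim\ip{x-x_\psi}^{-N}$. Every unit disc contains $O(1)$ of
these centers.
\item Each active shearlet $\phi_\eta$ has a center $x_\eta$ and an
orthonormal pair $(\tau,n)$, which depends only on its family, such that
\[
 |\partial_\tau^q\partial_n^{q'}\phi_\eta|\lesssim b^{-1}L^{-q}U_\eta^{-N},
 \qquad U_\eta(x)=1+\frac{|\tau\cdot(x-x_\eta)|}L+|n\cdot(x-x_\eta)| .
\]
On its spectrum, $|n\cdot\xi|\asymp|\xi|\asymp1$. The same holds for
$\phi_\eta^d$.
\item An $L\times1$ rectangle with long side parallel to $\tau$ contains
$O(1)$ centers of the family. For $y\ne0$ and $t>0$, at most $O(1+tL/|y|)$
families satisfy $|n\cdot y|\le t$.
\item For active elements,
$|\ip{\psi,\phi_\eta}|+|\ip{\psi,\phi^d_\eta}|
\lesssim b^{-1}U_\eta(x_\psi)^{-N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $F$ is a Schwartz function. For (ii) and (iii) we
consider the vertical cone and $j'=j$; the other cases only change
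constants. Put $\theta=l/L\in[-3,3]$ and $Tx=(x_1/L,\,x_2+\theta x_1)$. Then
$\phi_\eta(x)=b^{-1}g(Tx-k)$, where
\[
 \hat g(\zeta)=\chi_{\rm v}(R\xi)W(\xi)v(\zeta_1/\zeta_2),
 \qquad\xi=T^\top\zeta=(\zeta_1/L+\theta\zeta_2,\,\zeta_2).
\]
These functions have uniformly bounded derivatives of each order, and
$|\zeta_1|\lesssim|\zeta_2|\asymp1$ on their supports. Take
$x_\eta=T^{-1}k$, $\tau=(1,-\theta)/\ip\theta$ and $n=(\theta,1)/\ip\theta$.
Then
\[
 T\tau=\Big(\frac1{L\ip\theta},0\Big),\qquad
 Tn=\Big(\frac\theta{L\ip\theta},\ip\theta\Big).
\]
Hence $|Ty|\asymp|\tau\cdot y|/L+|n\cdot y|$ and
$n\cdot\xi=\ip\theta\zeta_2+O(1/L)$. This gives (ii) and the first claim of
(iii). The second claim holds because the slopes $\theta$ have spacing
$1/L$. Finally, (iv) follows from (i), (ii) and
\begin{equation}\label{temperU}
 U_\eta(x+y)^{-1}\lesssim\ip y\,U_\eta(x)^{-1}.
\end{equation}
\end{proof}

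Two consequences of (i) will be used repeatedly:
\begin{equation}\label{wav}
\begin{gathered}
 \|\Psi^*g\|_1\asymp\|g\|_1\quad\text{if $g$ has spectrum in $\cB$},\\
 \|\Pi g\|_1\lesssim\|\Psi^*g\|_1,\qquad
 \|\Pi g\|_\infty\lesssim\sup_{\psi\ \rm central}|\ip{g,\psi}|
 \quad\text{for all }g\in L^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{size}
For $1\le p\le\infty$ we have $\|\cP_j\|_p\asymp R^{\lambda-1}$ and
$\|\cC_j\|_p\asymp R^{1/p}$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{Pj}, since the distances between the
points $Rx_i$ tend to infinity. Each arc satisfies
$|F*\mu(x)|\lesssim\int_I\ip{x-\Gamma(s)}^{-3}ds$, which gives the upper
bound for $\cC_j$.

The undilated measure $\cC$ is positive and rectifiable, and it gives mass
$O(t)$ to discs of radius $t$. For $\cC$-almost every $x$, the measures
$A\mapsto R\,\cC(x+A/R)$ therefore converge vaguely to a positive multiple
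$\nu_x$ of length measure on a line \cite[Theorem 2.83]{AFP}. By the growth
bound, $\cC_j(Rx+\cdot)\to F*\nu_x$ locally uniformly. The limit is real
analytic, and it is nonzero because $W$ does not vanish identically on any
line through the origin. Let $X$ be the unit neighborhood of the dilated
support of $\cC$. The growth bound and Fatou's lemma give
\[
 R^{-1}\|\cC_j\|_{L^1(X)}\gtrsim
 \int\!\!\int_{|y|\le1}|\cC_j(Rx+y)|\,dy\,d\cC(x)\gtrsim1 .
\]
Since $|X|\lesssim R$, H\"older's inequality finishes the proof.
\end{proof}

\section{Multi-scale component separation}\label{sec5}

Let $(\cP_j^\star,\cC_j^\star)$ be the output of Algorithm 1 for $f_j$. We
analyze it together with a version which works on patches of diameter about
$2^{-\sigma j}$, where $0\le\sigma<\sigma_\alpha$.

Fix a real Schwartz function $\omega$ with $\int\omega^2=1$ and spectrum in
$\{|\xi|\le\frac14\}$. For $\sigma>0$ we put, in the original coordinates,
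$\omega_z(x)=\omega(2^{\sigma j}x-z)$ for $z\in\ZZ^2$. Poisson summation
gives $\sum_z\omega_z^2=1$. For $\sigma=0$ we use the single window
$\omega_0\equiv1$.

\medskip
\noindent\textbf{Algorithm 2.} For each $z$, apply Algorithm 1 to
$\omega_zf_j$, and let $u_z$ be the first component of the result. Return
\[
 \cP_j^\sigma=\sum_z\omega_z\Pi u_z,\qquad\cC_j^\sigma=f_j-\cP_j^\sigma .
\]
We denote the error by
$E_j^\sigma=\cP_j^\sigma-\cP_j=\cC_j-\cC_j^\sigma$. The case $\sigma=0$ is
the method of \cite{DG}. Indeed, $\cP_j^0=\Pi\cP_j^\star$, and the filter
$\Pi$ has no effect on the reassembled component because
$F_j*\Pi g=F_j*g$.

Our main results are the following two theorems. In the first one,
\[
 \Theta_j=1\quad\text{if }\beta>\frac1\alpha+\frac12,
 \qquad\Theta_j=j\quad\text{otherwise}.
\]

\begin{Th}\label{upper}
Let $\alpha\in[1,2)$ and $\beta>4/(2+\alpha)$, and let $f=\cP+\cC$, where
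$\cC$ is a $C^\beta$-curvelike component. Then, for all large $j$,
\begin{equation}\label{up1}
 \|\Psi^*(\cP_j^\star-\cP_j)\|_1=\|\Psi^*(\cC_j^\star-\cC_j)\|_1
 \lesssim\Theta_j^{\beta-1}2^{-\gamma j}\,\|\Psi^*\cC_j\|_1 .
\end{equation}
Moreover, for $0\le\sigma<\sigma_\alpha$ and $1\le p\le\infty$,
\begin{equation}\label{up2}
 \|E_j^\sigma\|_p\lesssim\Theta_j^{\beta-1}2^{-\gamma j}\,
 2^{(1-1/p)(\sigma_\alpha-\sigma)j}\,\|\cC_j\|_p .
\end{equation}
\end{Th}

\begin{Th}\label{lower}
Let $\alpha\in[1,2)$, $\beta>1$ and $0\le\sigma<\sigma_\alpha$, and put
$\gamma_+=\max\{\gamma,0\}$. Fix $\cP$ and a nonzero weight
$0\le w\in C_c^\infty(\RR)$. There are functions $h$ of arbitrarily small
$C^\beta$ norm such that the arc $\cC$ given by \eqref{arc} has the
following property. For some $c>0$ and infinitely many $j$, every output of
Algorithm 2 satisfies
\begin{equation}\label{low}
 \|E_j^\sigma\|_p\ge c\,2^{-\gamma_+j}\|\cC_j\|_p,\qquad1\le p\le\infty .
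\end{equation}
For $\sigma=0$ the same relative lower bound holds for the unfiltered error
$\cC_j^\star-\cC_j$, both in $L^p$ and in the norm $\|\Psi^*\cdot\|_1$.
\end{Th}

In \cite{DG} the error is compared with each of the two components.
Accordingly we put
\[
 \Err^\sigma_{j,p}=\frac{\|\cP_j^\sigma-\cP_j\|_p}{\|\cP_j\|_p}
 +\frac{\|\cC_j^\sigma-\cC_j\|_p}{\|\cC_j\|_p},\qquad
 \beta_p=\frac4{2+\alpha}\max\Big\{1,\ 2+\frac1p-\lambda\Big\}.
\]

\begin{corollary}\label{cor}
Let $\alpha\in[1,2)$, $\beta>1$ and $1\le p\le\infty$.
\begin{enumerate}[label=(\roman*)]
\item The quotient $\|\Psi^*(\cC_j^\star-\cC_j)\|_1/\|\Psi^*\cC_j\|_1$ tends
to zero for all $C^\beta$-curvelike components if and only if
$\beta>4/(2+\alpha)$. If $\alpha=2/\beta$, it is always
$O(2^{-(\beta-1)j})$ and in general not $o(2^{-(\beta-1)j})$.
\item If $\beta>\beta_p$ and $\sigma$ is close enough to $\sigma_\alpha$,
then $\Err^\sigma_{j,p}\to0$ for all $C^\beta$-curvelike components. For
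$p=1$ every $\sigma$ works, including $\sigma=0$. If $\beta\le\beta_p$, no
$\sigma\in[0,\sigma_\alpha)$ works.
\item If $\cC$ is $C^\beta$-curvelike for every $\beta$, then for every $N$
\[
 \frac{\|\cP_j^\star-\cP_j\|_2}{\|\cP_j\|_2}
 +\frac{\|\cC_j^\star-\cC_j\|_2}{\|\cC_j\|_2}=o(2^{-Nj}).
\]
No finite value of $\beta$ suffices for this conclusion.
\end{enumerate}
\end{corollary}

Part (iii) contains \cite[Theorem 5.1]{DG} as the case of a segment. In the
energy-balanced case $\lambda=3/2$ of \cite{DK}, the $L^2$ threshold in (ii)
is $\beta_2=4/(2+\alpha)$.

The proofs follow the estimates for cluster coherence and sparsity in the
next two subsections. We return to the dilated coordinates of Subsection
\ref{fixed} and put
\[
 \rho=2^{(2-\sigma)j},\qquad M=\min\{L,\rho\},\qquad
 \varepsilon=R(b/R)^\beta=2^{-\gamma j}.
\]
Then $\rho/b=2^{(\sigma_\alpha-\sigma)j}$, and $M/b$ is a positive power of
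$2^j$. Let $V_z(x)=\ip{x/\rho-z}^{-3}$ if $\sigma>0$, and $V_0\equiv1$ if
$\sigma=0$. We have
\begin{equation}\label{V}
 |\nabla^q\omega_z|\lesssim\rho^{-q}V_z,\qquad
 V_z(x+y)\lesssim\ip y^3V_z(x),\qquad\sum_zV_z\lesssim1 .
\end{equation}
Let $\ell_z$ be the sum over all arcs of $\int_IV_z(\Gamma(s))ds$. It
measures the length of the curve in the patch $z$, and
\begin{equation}\label{ell}
 \ell_z\lesssim\rho,\qquad\sum_z\ell_z\lesssim R .
\end{equation}
Lemma \ref{loc} and \eqref{V} do not refer to a particular coordinate
system, so each arc may be treated in its own coordinates.

\subsection{Estimate of cluster coherence}\label{subcoh}
Assume $\beta>4/(2+\alpha)$. Choose $\beta'<2$ with
$4/(2+\alpha)<\beta'\le\beta$, and with $\beta'>1/\alpha+1/2$ in the case
$\Theta_j=1$. We use the lengths
\[
 m_k=2^kb,\qquad0\le k\le k_1=\lfloor\kappa j\rfloor,
\]
where $\kappa>0$ is so small that, for all these $k$,
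\begin{equation}\label{kappa}
 m_k\le M,\qquad R(m_k/R)^{\beta'}\le1,\qquad\text{and}\quad
 m_k(L/R)^{\beta'-1}\le1\ \text{ if }\Theta_j=1 .
\end{equation}
This is possible because $R(b/R)^{\beta'}=2^{(2-\sigma_\alpha\beta')j}$ and
$b(L/R)^{\beta'-1}=2^{(\sigma_\alpha-\alpha\beta')j}$.

A rough curve can have many tangent directions within distance $L$ of a
point $x$. The next lemma shows that few of them belong to tangent lines
which pass near $x$.

\begin{lemma}\label{count}
Fix an arc. Let $m=m_k$, $x\in\RR^2$ and $B\ge1$. The number of families
for which some $s$ satisfies
\begin{equation}\label{tangent}
 |\Gamma(s)-x|\le BL,\qquad|n\cdot(\Gamma(s)-x)|\le B,\qquad
 |n\cdot\Gamma'(s)|\le B/m
\end{equation}
is $O(B^2\Theta_jL/m)$.
\end{lemma}

\begin{proof}
We have $|\Gamma'|\ge1$ and
$|\Gamma'(s)-\Gamma'(s')|\lesssim(|s-s'|/R)^{\beta'-1}$. Let $s_0$ be the
first coordinate of $x$, so that \eqref{tangent} implies $|s-s_0|\le BL$.

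If $\Theta_j=1$, the last inequality in \eqref{kappa} gives
$|n\cdot\Gamma'(s_0)|\lesssim B/m$. By Lemma \ref{loc}(iii) there are
$O(BL/m)$ such families.

Otherwise put $s_i=s_0+im$. Given $s$ as in \eqref{tangent}, choose an
integer $i$ with $|i|\le BL/m$ and $|s-s_i|\le m$. By the second inequality
in \eqref{kappa}, $\Gamma'$ varies by $O(1/m)$ between $s$ and $s_i$. Hence
\[
 |n\cdot\Gamma'(s_i)|\lesssim B/m,\qquad
 |n\cdot(\Gamma(s_i)-x)|\lesssim B .
\]
For $i=0$ we apply Lemma \ref{loc}(iii) to the first inequality. For $i\ne0$
we apply it to the second, using $|\Gamma(s_i)-x|\ge|i|m$. In both cases at
most $O\big(BL/(m(1+|i|))\big)$ families correspond to $i$. The sum over $i$
is $O(BLm^{-1}\log(2BL))=O(B^2jL/m)$.
\end{proof}

We now define the clusters. Let $\Lambda_1$ consist of the central wavelets
whose centers are within distance $b^{1/4}$ of some $Rx_i$. For a fixed arc
put
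\[
 D_k(\eta,s)=U_\eta(\Gamma(s))+m_k|n\cdot\Gamma'(s)| .
\]
Let $K_0\ge1$ be a constant, let $k_0$ be the least integer with
$2^{k_0}\ge K_0\Theta_j$, and set
\[
 B_k=2^{(k-k_0)/8},\qquad
 \Lambda^{(k)}=\Big\{\eta\text{ central}:\ \min_{s\in I}D_k(\eta,s)\le B_k
 \Big\}.
\]
Since $D_k\ge1$, this set is empty for $k<k_0$. Let $\Lambda_2$ be the union
of the sets $\Lambda^{(k)}$ over $k\le k_1$ and over all arcs.

\begin{proposition}\label{coh}
If $K_0$ is large enough, then $\mu_c(\Lambda_1,\Psi;\Phi^d)\le\frac14$ and
$\mu_c(\Lambda_2,\Phi;\Psi)\le\frac14$ for all large $j$.
\end{proposition}

\begin{proof}
Only active elements matter in the two suprema. The set $\Lambda_1$ has
$O(b^{1/2})$ elements, so the first coherence is $O(b^{-1/2})$ by Lemma
\ref{loc}(iv).

Fix an active wavelet $\psi$ with center $x$, an arc, and $k\ge k_0$. Let
$B\ge B_k$. If $\eta\in\Lambda^{(k)}$ and $U_\eta(x)\le B$, then the family
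of $\eta$ satisfies \eqref{tangent} with $4B$ in place of $B$. Each family
has $O(B^2)$ members with $U_\eta(x)\le B$. Lemma \ref{count} therefore
gives
\[
 \#\{\eta\in\Lambda^{(k)}:U_\eta(x)\le B\}\lesssim B^4\Theta_jL/m_k .
\]
We use this for $B=2^iB_k$, $i\ge0$, together with Lemma \ref{loc}(iv) for
$N=5$. As $L/(bm_k)=2^{-k}$, we obtain
\[
 \sum_{\eta\in\Lambda^{(k)}}|\ip{\phi_\eta,\psi}|
 \lesssim B_k^4\Theta_j2^{-k}\le K_0^{-1}2^{-(k-k_0)/2},
\]
with a constant independent of $K_0$. The sum over $k$ and over the arcs is
$O(1/K_0)$.
\end{proof}

We fix such a $K_0$ from now on.

\subsection{Sparse representation error}\label{subsparse}

\begin{proposition}\label{points}
We have $\sum_z\|\one_{\Lambda_1^c}\Psi^*(\omega_z\cP_j)\|_1\lesssim R^{-N}$
for every $N$.
\end{proposition}

\begin{proof}
The spectrum of $\omega_z\cP_j$ lies in $\cB$. For central $\psi$,
\eqref{Pj} and \eqref{V} give
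\[
 \sum_z|\ip{\omega_z\cP_j,\psi}|\lesssim\int|\cP_j||\psi|
 \lesssim R\sum_i\ip{x_\psi-Rx_i}^{-N}.
\]
The sum over $\psi\notin\Lambda_1$ is $O(Rb^{-(N-2)/4})$, and $b$ is a
positive power of $R$.
\end{proof}

For the curve we smooth each arc at the lengths $m_k$. Let $a_k$, $\Gamma_k$
and $\mu_k$ be defined by \eqref{mu}, with $w$ and $h$ replaced by their
convolutions with $\vartheta_{m_k/R}$. Put
$\varepsilon_k=R(m_k/R)^\beta=2^{\beta k}\varepsilon$. By \eqref{kappa} we
have $\varepsilon_k\le1$. From \eqref{holder} we obtain
\begin{gather}
 |a-a_k|+|\Gamma-\Gamma_k|+m_k|\Gamma'-\Gamma_k'|\lesssim\varepsilon_k,
 \label{s1}\\
 |(a_k-a_{k+1})^{(q)}|+|(\Gamma_k-\Gamma_{k+1})^{(q)}|
 \lesssim\varepsilon_km_k^{-q}\quad(q\ge0),\label{s2}\\
 |a_k^{(q)}|\lesssim m_k^{-q}\quad(q\ge0),\qquad
 |\Gamma_k^{(q)}|\lesssim m_k^{-q}\quad(q\ge2).\label{s3}
\end{gather}
The last estimate uses $h\in C^{\beta'}$ and the second inequality in
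\eqref{kappa}.

We call a function $H$ \emph{adapted} to an active index $\eta$ and a patch
$z$ if $|n\cdot\xi|\asymp|\xi|\asymp1$ on its spectrum and
\begin{equation}\label{adapted}
 |\partial_\tau^q\partial_n^{q'}H|\lesssim b^{-1}M^{-q}V_zU_\eta^{-N}
 \qquad\text{for all }q,q',N .
\end{equation}
By \eqref{temperU} and \eqref{V}, this property is preserved by convolution
with functions from a bounded subset of the Schwartz space. In view of the
condition on the spectrum, it is therefore preserved by first-order
derivatives and by the Fourier multiplier $\partial_n^{-1}$. It is also
preserved by $m\partial_\tau$ for $m\le M$. Multiplication by $\omega_z$
enlarges spectra by only $O(1/\rho)$. Hence Lemma \ref{loc}(ii) shows that
$\omega_z\phi_\eta$ and $\omega_z\Pi\phi_\eta^d$ are adapted.

\begin{lemma}\label{osc}
Let $m=m_k$, and let $A$ be supported in $I$ with $|A^{(q)}|\lesssim m^{-q}$
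for $q\ge0$. Let $\tilde\Gamma$ be a smooth curve with
$|\tilde\Gamma-\Gamma|+m|\tilde\Gamma'-\Gamma'|\lesssim1$ and
$|\tilde\Gamma^{(q)}|\lesssim m^{-q}$ for $q\ge2$. If $H$ is adapted to
$\eta$ and $z$, then
\[
 \Big|\int A(s)H(\tilde\Gamma(s))\,ds\Big|\lesssim
 Y_k(\eta):=b^{-1}\int_IV_z(\Gamma(s))D_k(\eta,s)^{-N}ds .
\]
\end{lemma}

\begin{proof}
Put $u=m\,n\cdot\tilde\Gamma'$. Then $|u^{(q)}|\lesssim m^{-q}$ for $q\ge1$.
The hypotheses give $V_z(\tilde\Gamma)\lesssim V_z(\Gamma)$ and
$U_\eta(\tilde\Gamma)\ip u\gtrsim D_k(\eta,\cdot)$. So the claim follows
directly from \eqref{adapted} for amplitudes of size $O(\ip u^{-N})$.

Let $\Xi\in C_c^\infty(-2,2)$ equal one on $[-1,1]$. The part $A\,\Xi(u)$ of
the amplitude has this size. For $A_1=A(1-\Xi(u))$ we put
$G=\partial_n^{-1}H$ and use
\[
 \frac d{ds}G(\tilde\Gamma)=\frac um\,H(\tilde\Gamma)
 +(\tau\cdot\tilde\Gamma')\,\partial_\tau G(\tilde\Gamma).
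\]
Integration by parts gives
\[
 \int A_1H(\tilde\Gamma)=-\int m\Big(\frac{A_1}u\Big)'G(\tilde\Gamma)
 -\int\frac{A_1}u(\tau\cdot\tilde\Gamma')\,(m\partial_\tau G)(\tilde\Gamma).
\]
Both $G$ and $m\partial_\tau G$ are adapted. If an amplitude $A_1$ is
supported in $I\cap\{|u|\ge1\}$ and satisfies
$|A_1^{(q)}|\lesssim m^{-q}\ip u^{-i}$ for all $q$, then the two new
amplitudes have the same properties with $i+1$ in place of $i$. After $N$
steps all amplitudes are $O(\ip u^{-N})$.
\end{proof}

Let $\cS_j$ be the sum of $F*\mu_0$ over all arcs, and put $r=\cC_j-\cS_j$.
Thus $r$ carries the details of the curve which are finer than $b$.

\begin{proposition}\label{curve}
We have $\|r\|_\infty\lesssim\varepsilon$, $\|r\|_1\lesssim\varepsilon R$,
and
\[
 \|\Psi^*(\omega_zr)\|_1\lesssim\varepsilon\ell_z,\qquad
 \|\one_{\Lambda_2^c}\Phi^*(\omega_z\cS_j)\|_1
 \lesssim\Theta_j^{\beta-1}\varepsilon\ell_z .
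\]
\end{proposition}

\begin{proof}
It suffices to treat one arc. By \eqref{s1} and the mean value theorem,
\[
 |r(x)|\lesssim\varepsilon\int_I\ip{x-\Gamma(s)}^{-6}ds .
\]
Together with \eqref{V} and \eqref{wav}, this gives the three estimates for
$r$.

The function $\omega_z\cS_j$ has only central coefficients. Since $F$ is
real and even, $|\ip{\omega_z\cS_j,\phi_\eta}|=|\mu_0(H)|$ with the adapted
function $H=F*(\omega_z\phi_\eta)$. Write
\[
 \mu_0=\sum_{k<k_1}(\mu_k-\mu_{k+1})+\mu_{k_1}.
\]
Lemma \ref{osc}, \eqref{s1} and \eqref{s3} give
$|\mu_{k_1}(H)|\lesssim Y_{k_1}(\eta)$. For $k<k_1$ let
$a^t=ta_k+(1-t)a_{k+1}$ and $\Gamma^t=t\Gamma_k+(1-t)\Gamma_{k+1}$. Then
\[
 (\mu_k-\mu_{k+1})(H)=\int_0^1\!\!\int\Big[(a_k-a_{k+1})H(\Gamma^t)
 +a^t(\Gamma_k-\Gamma_{k+1})\cdot\nabla H(\Gamma^t)\Big]ds\,dt .
\]
By \eqref{s1}--\eqref{s3}, Lemma \ref{osc} applies to each term after
division by $\varepsilon_k$. Hence
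$|(\mu_k-\mu_{k+1})(H)|\lesssim\varepsilon_kY_k(\eta)$.

It remains to sum over $\eta$. For every $s$, Lemma \ref{loc}(iii) gives
\[
 \sum_\eta D_k(\eta,s)^{-6}\lesssim
 \sum_{\rm families}\ip{m_k\,n\cdot\Gamma'(s)}^{-3}\lesssim L/m_k .
\]
Outside $\Lambda^{(k)}$ we have $D_k\ge\max\{1,B_k\}$ on $I$. Using $N+6$ in
the definition of $Y_k$, we find
\[
 \sum_{\eta\notin\Lambda^{(k)}}Y_k(\eta)
 \lesssim2^{-k}\max\{1,B_k\}^{-N}\ell_z,
\]
where the sum runs over central indices. Therefore
\[
 \|\one_{\Lambda_2^c}\Phi^*(\omega_z\cS_j)\|_1\lesssim
 \Big(\varepsilon\sum_{k\ge0}2^{(\beta-1)k}\max\{1,B_k\}^{-N}
 +B_{k_1}^{-N}\Big)\ell_z .
\]
For $N>8\beta$ the series is
$O(2^{(\beta-1)k_0})=O(\Theta_j^{\beta-1})$. Since $k_0=O(\log j)$ and
$k_1=\lfloor\kappa j\rfloor$, we also have $B_{k_1}^{-N}\le\varepsilon$ if
$N$ is large.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{upper}]
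By Proposition \ref{coh}, Theorem \ref{abstract} applies to
\[
 \omega_zf_j=\omega_z\cP_j+\omega_z\cS_j+\omega_zr .
\]
It gives $u_z=\omega_z(\cP_j+r)+e_z$ with
$\|\Psi^*e_z\|_1+\|\Phi^*e_z\|_1\le4\delta_z$. By Propositions \ref{points}
and \ref{curve} and by \eqref{ell},
\[
 \sum_z\delta_z\lesssim\Theta_j^{\beta-1}\varepsilon R,\qquad
 \sup_z\delta_z\lesssim\Theta_j^{\beta-1}\varepsilon\rho .
\]
For $\sigma=0$ we have $\cP_j^\star-\cP_j=r+e_0$. Since
$\|\Psi^*\cC_j\|_1\asymp R$ by \eqref{wav} and Lemma \ref{size}, this proves
\eqref{up1}.

For general $\sigma$, the operator $\Pi$ fixes $\omega_z(\cP_j+r)$, and
$\sum_z\omega_z^2=1$. Hence
\begin{equation}\label{error}
 E_j^\sigma=r+\sum_z\omega_z\Pi e_z .
\end{equation}
By \eqref{wav}, $\|\Pi e_z\|_1\lesssim\delta_z$, so the series converges in
$L^1$. By \eqref{e2} and Lemma \ref{loc}(iv), every central wavelet
coefficient of $e_z$ is $O(\delta_z/b)$. So \eqref{wav} also gives
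$\|\Pi e_z\|_\infty\lesssim\delta_z/b$. As $\sum_z|\omega_z|\lesssim1$ and
$\rho\ge b$, we conclude that
\[
 \|E_j^\sigma\|_1\lesssim\Theta_j^{\beta-1}\varepsilon R,\qquad
 \|E_j^\sigma\|_\infty\lesssim\Theta_j^{\beta-1}\varepsilon\rho/b .
\]
Interpolation and Lemma \ref{size} give \eqref{up2}.
\end{proof}

\subsection{Proof of the lower bound}
We first show that, at a single scale, an oscillation of wavelength $b/K$
added to a smooth arc produces an error comparable to its height. It is
essential that $K$ does not depend on the smooth arc.

\begin{proposition}\label{onescale}
Fix $\alpha$, $\sigma$, $\cP$ and $w$ as in Theorem \ref{lower}. There are
constants $K\ge1$, $t_0\in(0,1)$ and $c>0$ with the following property. Let
$h_0$ be real and smooth, with $h_0$ and all its derivatives bounded and
$|h_0'|\le1$, and let $N_0\ge0$. Then there is $j_0$ such that, whenever
$j\ge j_0$, $R^{-N_0}\le t\le t_0$, and $h$ is a continuous real function
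with
\begin{equation}\label{pert}
 \big\|R(h-h_0)-t\cos(2\pi K2^{\sigma_\alpha j}\,\cdot\,)\big\|_\infty
 \le t_0t,
\end{equation}
the error for the arc \eqref{arc} satisfies
$\|E_j^\sigma\|_p\ge c\,tR^{1/p}$ for $1\le p\le\infty$, in the dilated
coordinates.
\end{proposition}

\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ are independent of $h_0$,
$K$, $t_0$, $t$ and $h$, unless a subscript says otherwise. The symbol
$o(\cdot)$ refers to $j\to\infty$ with $h_0$, $K$ and $N_0$ fixed, and it is
uniform in $t$ and $h$.

Let $a$, $\Gamma$ and $\mu$ be given by \eqref{mu} for the \emph{smooth}
function $h_0$, and put $m=b/K$. The true curve is
$\Gamma(s)+(0,\zeta(s))$, where
\[
 |\zeta(s)-t\cos(2\pi s/m)|\le t_0t .
\]
The difference $r_1=\cC_j-F*\mu$ satisfies $\|r_1\|_1\le CtR$, and so
$\sum_z\|\Psi^*(\omega_zr_1)\|_1\le CtR$ by \eqref{wav} and \eqref{V}.

Apply Subsections \ref{subcoh} and \ref{subsparse} to the smooth arc, with a
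smoothness exponent so large that $\varepsilon\le R^{-N_0-1}$ and
$\Theta_j=1$. This gives clusters with coherence at most $\frac14$ and a
splitting $F*\mu=\cS_j+r_0$. The norm $\|r_0\|_1$ and the sums over $z$ of
the coefficient norms in Propositions \ref{points} and \ref{curve} are all
$o(tR)$. We use Theorem \ref{abstract} with the perturbation
$\omega_z(r_0+r_1)$. As in \eqref{error}, we get
\begin{equation}\label{error2}
 E_j^\sigma=r_0+r_1+\sum_z\omega_z\Pi e_z,\qquad
 \sum_z\delta_z\le(C+o(1))\,tR .
\end{equation}

All terms in \eqref{error2} have spectrum in a fixed disc. On such functions
we consider the functional
\[
 \cT(g)=\int a(s)\cos(2\pi s/m)\,\partial_2g(\Gamma(s))\,ds .
\]
Here $\partial_2$ acts as convolution with a fixed Schwartz function. Thus
$\cT$ is integration against a function bounded by
$C\int_I\ip{x-\Gamma(s)}^{-3}ds$, and
\begin{equation}\label{Tbound}
 |\cT(g)|\le CR^{1-1/p}\|g\|_p .
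\end{equation}
In particular $\cT(r_0)=o(tR)$.

\smallskip
\emph{Step 1: $\cT$ detects $r_1$.} By Taylor's formula and $t\le t_0$,
\[
 \partial_2r_1(x)=-t\int a(s')\cos(2\pi s'/m)\,
 \partial_2^2F(x-\Gamma(s'))\,ds'+O(t_0t).
\]
Take $x=\Gamma(s)$ and $s'=s-y$. Then
$\Gamma(s)-\Gamma(s')=(y,\,h_0'(s/R)y+O_{h_0}(y^2/R))$, and the factor
$a(s')\cos(2\pi s'/m)$ differs from its value at $s$ by $O(|y|/m)$. Since
$F$ is a Schwartz function, we obtain, uniformly in $s$,
\[
 \partial_2r_1(\Gamma(s))=t\,a(s)\cos(2\pi s/m)\,Q(h_0'(s/R))+O(t_0t)+o(t),
\]
where
\[
 Q(\theta)=-\int_\RR\partial_2^2F(y,\theta y)\,dy
 =4\pi^2\int_\RR\xi^2\,W(-\theta\xi,\xi)\,d\xi .
\]
For $|\theta|\le1$ we have $W(-\theta\xi,\xi)=1$ when
$2^{-4}\le|\xi|\le2^{-3}$. As $W\ge0$, the function $Q$ is bounded below by
a positive constant on $[-1,1]$. Moreover,
$\int a^2\cos^2(2\pi s/m)\,ds=(\frac12+o(1))R\|w\|_2^2$. Hence there is
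$c_1>0$, depending only on $w$, such that
\begin{equation}\label{step1}
 \cT(r_1)\ge(c_1-Ct_0-o(1))\,tR .
\end{equation}

\smallskip
\emph{Step 2: $\cT$ is small on every shearlet.} We claim that
\begin{equation}\label{step2}
 \sup_{\eta,z}|\cT(\omega_z\Pi\phi_\eta^d)|\le C/K+o(1).
\end{equation}
Inactive indices contribute zero. For active $\eta$, the function
$H=\partial_2(\omega_z\Pi\phi_\eta^d)$ is adapted, with constants which do
not involve the curve. Let $s_0$ be the first coordinate of $x_\eta$. Then
$U_\eta(\Gamma(s))\ge\max\{1,|s-s_0|/L\}$. Up to an error $o(1)$ we may
therefore replace $a$ by
\[
 A(s)=a(s)\,\Xi\big((s-s_0)L^{-5/4}\big),
\]
with $\Xi$ as in the proof of Lemma \ref{osc}. This amplitude is supported
in $J=\{|s-s_0|\le2L^{5/4}\}$, and $|A^{(q)}|\le C_qL^{-q}$. We have to bound
\[
 Z=\int_J\cos(2\pi s/m)\,A(s)H(\Gamma(s))\,ds .
\]
Put $y(s)=n\cdot(\Gamma(s)-x_\eta)$. We distinguish two cases.

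Suppose that $y'$ has no zero in $J$. One integration by parts and
\eqref{adapted} give
\[
 |Z|\le\frac{Cm}b\Big(\int_J|y'|\ip y^{-2}ds
 +\frac1M\int_\RR V_z(\Gamma)U_\eta(\Gamma)^{-2}ds\Big).
\]
The first integral is at most $\pi$, because $y$ is monotone on $J$. The
second integral is $O(L)$, and for $\sigma>0$ it is also $O(\rho)$. So it is
$O(M)$, and $|Z|\le Cm/b=C/K$.

Suppose that $y'$ has a zero in $J$. Since $R\ge L^2$, we have
$y'=O_{h_0}(L^{5/4}/R)=O_{h_0}(L^{-3/4})$ on $J$, and
$\Gamma^{(q)}=O_{h_0,q}(R^{1-q})=O_{h_0,q}(L^{-q})$ for $q\ge2$. By the
chain rule and \eqref{adapted}, the $q$-th derivative of $A\cdot H(\Gamma)$
is $O_{h_0,q}(M_1^{-q})$, where $M_1=\min\{M,L^{3/4}\}$. Repeated
integration by parts gives $Z=O_{h_0,q}(L^{5/4}(m/M_1)^q)$. This is $o(1)$
for large $q$, because $m\le b$ and $M_1/b$ is a positive power of $2^j$.
This proves \eqref{step2}.

\smallskip
\emph{Step 3: conclusion.} We apply \eqref{e2} to the bounded functionals
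$g\mapsto\cT(\omega_z\Pi g)$. With \eqref{error2} and \eqref{step2} this
yields
\[
 \sum_z|\cT(\omega_z\Pi e_z)|\le(C/K+o(1))\,tR .
\]
Together with \eqref{step1} we get
$|\cT(E_j^\sigma)|\ge(c_1-Ct_0-C/K-o(1))\,tR$. Choose $t_0$ and $K$ such
that $Ct_0+C/K\le c_1/2$. The claim now follows from \eqref{Tbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\beta_+=\max\{\beta,4/(2+\alpha)\}$, so that
$\sigma_\alpha\beta_+=2+\gamma_+$. With $K$ and $t_0$ from Proposition
\ref{onescale} and $0<t_1\le t_0$, consider the Weierstrass-type series
\[
 h(x)=t_1\sum_{i\ge1}2^{-\sigma_\alpha\beta_+j_i}
 \cos(2\pi K2^{\sigma_\alpha j_i}x),\qquad1\le j_1<j_2<\cdots .
\]
Consecutive frequencies have ratio at least two, so each Littlewood--Paley
block contains $O(1)$ terms. Thus $h$ and all its partial sums have
$C^{\beta_+}$ norm $O(t_1K^{\beta_+})$, whatever the integers $j_i$ are.
For small $t_1$, the $C^\beta$ norm of $h$ is as small as we wish, and all
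partial sums have derivative bounded by one.

Fix $d\in\mathbb N$ with $\sum_{q\ge1}4^{-qd}\le t_0$, and put
$N_0=\gamma_++1$. We choose the scales inductively. Let $h_0$ be the sum of
the first $i-1$ terms. Take $j_i$ beyond the threshold which Proposition
\ref{onescale} assigns to $h_0$ and $N_0$, with $4^{-j_i}\le t_1$, and with
$j_i\ge j_{i-1}+d$ if $i>1$.

At the scale $j=j_i$ put $t=t_12^{-\gamma_+j}$. Then
$R^{-N_0}\le t\le t_0$. The left side of \eqref{pert} comes from the later
terms of the series, so it is at most
$t\sum_{i'>i}4^{-(j_{i'}-j_i)}\le t_0t$. Proposition \ref{onescale} and
Lemma \ref{size} now give \eqref{low}.

For the last assertion recall that $E_j^0=\Pi(\cC_j-\cC_j^\star)$. The
operator $\Pi$ is bounded on every $L^p$, and
$\|E_j^0\|_1\lesssim\|\Psi^*(\cC_j^\star-\cC_j)\|_1$ by \eqref{wav}.
\end{proof}

\subsection{Proof of the corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
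Part (i) follows from \eqref{up1} and Theorem \ref{lower}. If
$\alpha=2/\beta$, then $\gamma=\beta-1$ and
$1/\alpha+1/2=(\beta+1)/2<\beta$, so $\Theta_j=1$.

For (ii), put $\gamma_p=2\max\{0,1+1/p-\lambda\}$. Lemma \ref{size} gives
\[
 \Err^\sigma_{j,p}\asymp2^{\gamma_pj}\,\|E_j^\sigma\|_p/\|\cC_j\|_p,
\]
and $\beta>\beta_p$ is equivalent to $\gamma>\gamma_p$. By \eqref{up2}, the
error tends to zero whenever
\begin{equation}\label{suff}
 \gamma>\gamma_p+(1-1/p)(\sigma_\alpha-\sigma).
\end{equation}
If $\beta\le\beta_p$, then $\gamma_+\le\gamma_p$, and \eqref{low} shows that
it need not tend to zero.

For (iii), the Parseval property and \eqref{up1} give, for $\beta\ge2$,
\[
 \|\cP_j^\star-\cP_j\|_2\le\|\Psi^*(\cP_j^\star-\cP_j)\|_1
 \lesssim2^{(2-\gamma)j}.
\]
Here $\gamma$ can be taken arbitrarily large, while the denominators are
comparable to fixed powers of $2^j$ by Lemma \ref{size}. The last claim is
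Theorem \ref{lower} with $\sigma=0$ and $p=2$.
\end{proof}

\begin{remark}\label{clip}
Consider the global minimization ($\sigma=0$) in $L^2$, with
$\lambda\ge3/2$. Condition \eqref{suff} then reads
$\beta>4/(2+\alpha)+1/2$. In the remaining range above $4/(2+\alpha)$, only
very large values of the output can prevent convergence. To see this,
project each value of $\cC_j^0$ onto the disc of radius $j2^{2j}$, in the
original coordinates. In the dilated coordinates the radius is $j$, and
$\|\cC_j\|_\infty\lesssim1$. So the new error is pointwise at most
$\min\{|E_j^0|,2j\}$, and its relative $L^2$ norm is
$O\big((j\,\Theta_j^{\beta-1}2^{-\gamma j})^{1/2}\big)$. This tends to zero
for every $\beta>4/(2+\alpha)$.
\end{remark}

\section{Conclusions and future directions}\label{sec6}

Theorems \ref{upper} and \ref{lower} show that the accuracy of
wavelet--shearlet separation is governed by the deviation of the curve from
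its smoothing at the length $2^{-(1+\alpha/2)j}$, the geometric mean of the
two sides of a shearlet. The condition $\alpha<2$, which suffices for a
segment, has to be supplemented by $\alpha>4/\beta-2$ for $C^\beta$ curves.
The exponent $\gamma$ increases with $\alpha$. The choice $\alpha=2/\beta$
suggested by approximation theory is therefore always admissible, but every
larger $\alpha<2$ gives a better asymptotic rate.

Two questions remain open. We do not know whether the factor $j^{\beta-1}$
is needed when $4/(2+\alpha)<\beta\le1/\alpha+1/2$. Also, for the global
minimization our exponents match in $L^1$ and in the $l_1$ norm of
coefficients, but not in $L^p$ for $p>1$. In particular, for
$\lambda\ge3/2$ and $4/(2+\alpha)<\beta\le4/(2+\alpha)+1/2$, we have proved
$L^2$ convergence only with patches or with the truncation of Remark
\ref{clip}. Removing these steps would require showing that a global
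minimizer cannot gather the error of a long piece of the curve in one place.

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \textit{Functions of
Bounded Variation and Free Discontinuity Problems}, Oxford University Press,
2000.

\bibitem{CE} T. F. Chan and S. Esedo\={g}lu, \textit{Aspects of total
variation regularized $L^1$ function approximation}, SIAM J. Appl. Math. 65
(2005), 1817--1837.

\bibitem{Do} V. T. Do, \textit{Multi-component separation, inpainting and
denoising with recovery guarantees}, arXiv:2202.02806.

\bibitem{DG} V. T. Do and A. Goe{\ss}mann, \textit{An asymptotic analysis of
separating pointlike and $C^\beta$-curvelike singularities},
arXiv:2107.01949.

\bibitem{DLK} V. T. Do, R. Levie and G. Kutyniok, \textit{Analysis of
simultaneous inpainting and geometric separation based on sparse
decomposition}, arXiv:2009.09398.

\bibitem{DK} D. L. Donoho and G. Kutyniok, \textit{Microlocal analysis of
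the geometric separation problem}, Comm. Pure Appl. Math. 66 (2013), 1--47;
arXiv:1004.3006.

\bibitem{GK} M. Genzel and G. Kutyniok, \textit{Asymptotic analysis of
inpainting via universal shearlet systems}, SIAM J. Imaging Sci. 7 (2014),
2301--2339.

\bibitem{Gr} P. Grohs, \textit{Bandlimited shearlet frames with nice duals},
J. Comput. Appl. Math. 243 (2013), 139--151.

\bibitem{GL1} K. Guo and D. Labate, \textit{Geometric separation of
singularities using combined multiscale dictionaries}, J. Fourier Anal.
Appl. 21 (2015).

\bibitem{GL2} K. Guo and D. Labate, \textit{Geometric separation in
$\mathbb R^3$}, J. Fourier Anal. Appl. 25 (2019).

\bibitem{K1} G. Kutyniok, \textit{Sparsity equivalence of anisotropic
decompositions}, arXiv:1101.3638.

\bibitem{K2} G. Kutyniok, \textit{Geometric separation by single-pass
alternating thresholding}, Appl. Comput. Harmon. Anal. 36 (2014), 23--50.

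\bibitem{KL} G. Kutyniok and W.-Q Lim, \textit{Image separation using
wavelets and shearlets}, Curves and Surfaces (Avignon, 2010), Lecture Notes
in Computer Science 6920, Springer, 2012.

\bibitem{SED} J.-L. Starck, M. Elad and D. L. Donoho, \textit{Image
decomposition via the combination of sparse representations and a
variational approach}, IEEE Trans. Image Process. 14 (2005), 1570--1582.

\bibitem{Tr} H. Triebel, \textit{Theory of Function Spaces II},
Birkh\"auser, 1992.

\bibitem{Y} Y. Yomdin, \textit{The geometry of critical and near-critical
values of differentiable mappings}, Math. Ann. 264 (1983), 495--515.

\end{thebibliography}

\end{document}
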